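\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathcal P}
\newcommand{\Pe}{\mathcal P_\epsilon}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Normal}{N}

\title{Error bounds for approximations of slowly mixing Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the bias of an approximating Markov chain whose one-step error is far
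larger than the spectral gap. For relative errors, the $K$ slowest eigenvalues
can be discarded at the price of a factor $K$ and a logarithm. The method is
applied to Gibbs samplers for latent Gaussian models in which a sum of $N$
latent variables is replaced by a Gaussian. In fixed dimension the bias stays at
essentially $N^{-1/2}$, the error of a single step, for a stretched exponential
number of steps. The model need not be identified and the posterior need not be
unimodal.
\end{abstract}

An approximating Markov chain is useful only if the error made at each step does
not build up over a long run. The usual way to guarantee this, developed for
Bayesian computation by Johndrow and Mattingly \cite{JM} among others, is to let
the exact chain forget its errors. A one-step error $\epsilon$ and a spectral gap
$\lambda_1$ then give a bias of order $\epsilon/\lambda_1$. This guarantee is
weakest for slowly mixing chains, which are the ones that must be run longest.

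The first application in \cite{JM} shows the difficulty. In the data
augmentation sampler of Albert and Chib \cite{AC}, the parameter is updated using
only a sum of $N$ latent variables, and one saves time by drawing this sum from a
Gaussian with the same mean and covariance. The device is also used elsewhere,
for example in \cite{BS}. Its one-step error is of order $N^{-1/2}$. But such
samplers mix slowly on imbalanced data \cite{JSPD}, their gap is $O(1/N)$ when
some direction of the parameter is not identified, and it can be exponentially
small when there are several modes. In the last two cases neither
$\epsilon/\lambda_1$ nor even $\epsilon/\sqrt{\lambda_1}$ tends to zero.

We show that the approximation is accurate nonetheless. Let $\mu$ be the
posterior and $\Pe$ the approximating kernel. For latent Gaussian models with a
fixed number of parameters, and for every $\eta>0$, Theorem~\ref{thm:gibbs} gives
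$c>0$ such that
\[
 \tv{\mu\Pe^n-\mu}\le C N^{-1/2+\eta}\qquad\text{for all } n\le \exp(N^c).
\]
Nothing is assumed about mixing, identifiability, convexity, or the geometry of
the set of modes. Over the same horizon, time averages obey the usual mean
squared error bound for the exact chain, up to an added $N^{-1+2\eta}$. The
exponent $1/2$ cannot be improved. Some limit on $n$ is also necessary: we give a
model in which the distance tends to one after $\exp(CN)$ steps. We do not treat
growing dimension, and we do not determine the best value of $c$.

The proof rests on a general perturbation bound. In its simplest form
(Theorem~\ref{thm:relative}), it says that changing the transition probabilities
of any Markov chain by factors in $[1-\epsilon,1+\epsilon]$ moves the invariant
measure by at most
\[
 C\epsilon\,\frac{K}{\sqrt{\lambda_K}}\,\log\frac{e\lambda_K}{\lambda_1}
 \qquad\text{for every }K\ge1,
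\]
where $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the
Dirichlet form and $C$ is universal. The gap enters only through its logarithm,
and the bound is attained up to the constant. Two further facts are needed for
the Gibbs sampler. Whatever the singularities of the posterior, the sampler has
few modes of relaxation slower than $1/N$, outside a set of negligible mass. And
since the approximation matches two moments, the effect of an error decays like
$t^{-3/2}$ over the next $t$ steps, for $t$ up to nearly $\sqrt N$, even where
the chain does not contract.

Bounds of the form $\epsilon/\lambda_1$, in various norms, are given in
\cite{Mit,AFEB,RS,JM,NR}; see \cite{RSQ} for a survey. A square-root dependence
on the relaxation time appears in the sensitivity bounds of \cite{DKPP}, and
Lin, Smith and Zhao \cite{LSZ} recently obtained it for Gibbs samplers with strong
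spatial mixing. This corresponds to $K=1$ above. At the other extreme,
O'Cinneide \cite{OC} showed that relative errors move the invariant measure of a
finite chain by at most a constant times $\epsilon$ times the number of states;
see also \cite{TVW}. Our counting of slow modes through level sets follows the
improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan
\cite{KLLOT}, where the factor $K/\sqrt{\lambda_K}$ also occurs. Higher
eigenvalues were used for multimodal sampling from a good initialization in
\cite{KLV}. In the application we use Lindeberg's replacement argument, the
differentiation of a semigroup by change of measure \cite{EL,ATW}, derivative
bounds for nonnegative functions of the kind used by Fefferman and Phong
\cite{FP}, the resolvent argument of Kipnis and Varadhan \cite{KV}, and Kurdyka's
decomposition of semialgebraic sets \cite{Kur,KP}.

\section{Bounds beyond the spectral gap}\label{sec:bounds}

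Throughout, $\X$ is a Polish space and
$\tv{\nu-\nu'}=\sup_A|\nu(A)-\nu'(A)|$. In this section $C$ and $c$ denote
universal positive constants.

\subsection{Basic mixing and error conditions}

Let $R$ be a Markov kernel and $m$ a probability measure, not necessarily
invariant for $R$. Put
\[
 Q(dx,dy)=m(dx)R(x,dy),\qquad \D(f)=\int (f(y)-f(x))^2\,Q(dx,dy),
\]
and $\partial A=(A\times A^c)\cup(A^c\times A)$. Our mixing condition allows $K$
arbitrarily slow modes.

\begin{assumption}\label{ass:mixing}
For some $K\ge1$, $\gamma\in(0,1]$ and $\tau\ge0$, there are $K$ linear
functionals on the bounded measurable functions such that every $f$ on which they
all vanish satisfies
\[
 m(f^2)\le \gamma^{-1}\D(f)+\tau\|f\|_\infty^2 .
\]
\end{assumption}

Our error condition compares the failure of invariance on a set with the flow
across its boundary.

\begin{assumption}\label{ass:error}
For some $\delta>0$, the same $\tau$, and all measurable $A$,
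\[
 |mR(A)-m(A)|\le \delta\,Q(\partial A)+\tau .
\]
\end{assumption}

We will apply this condition to the level sets of a density. The next lemma
extracts the consequence we need.

\begin{lemma}\label{lem:levels}
Suppose Assumption~\ref{ass:mixing} holds, and let $\delta>0$ be such that
$\ell:=13\delta/\sqrt\gamma\le1/2$. Let $g:\X\to[-\infty,\infty]$ and
$w:\R\to[0,\infty)$ be measurable, with
\begin{equation}\label{eq:level}
 w(s)+\int_{\partial\{g<s\}}\big(|g(x)-s|\wedge1\big)\,Q(dx,dy)
 \le\delta\,Q(\partial\{g<s\})+\tau\qquad\text{for all }s\in\R .
\end{equation}
Put $I_j=[j\ell,(j+1)\ell)$ and $g_j=(g-j\ell)_+\wedge\ell$. If $a>0$ and
$a\ge34\tau/(\gamma\ell)$, then any $CK\log(2+1/a)$ or more consecutive integers
include a $j$ with
\[
 \int_{I_j}w(s)\,ds+\tfrac14\D(g_j)\le3\delta^2a+\tau\ell .
\]
\end{lemma}

\begin{proof}
Let $a_j=m(g\in I_j)$. For a pair $(x,y)$, the levels $s\in I_j$ with
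$(x,y)\in\partial\{g<s\}$ form an interval of length $\Delta=|g_j(y)-g_j(x)|$,
lying on one side of $g(x)$. Integrate $(|g(x)-s|\wedge1)-\delta$ over this
interval. If $g(x)$ is at distance at least $\delta$ from $I_j$, the result is at
least $\Delta^2/2$, because $\delta+\ell\le1$. Otherwise it is at least
$\Delta^2/2-\delta\Delta\ge\Delta^2/4-\delta^2$. Since $\delta\le\ell$,
integrating \eqref{eq:level} over $I_j$ gives
\begin{equation}\label{eq:band}
 \int_{I_j}w(s)\,ds+\tfrac14\D(g_j)\le\delta^2(a_{j-1}+a_j+a_{j+1})+\tau\ell .
\end{equation}

Call $j$ a \emph{peak} if $a_j\ge a$ and $a_i\le2a_j$ whenever $|i-j|\le2$. The
function $f_j=(g_{j-1}-g_{j+1})/\ell$ takes values in $[0,1]$, equals one when
$g\in I_j$, and vanishes unless $g\in I_{j-1}\cup I_j\cup I_{j+1}$. The
increments of $g_{j-1}$ and $g_{j+1}$ have the same sign, so at a peak
\eqref{eq:band} gives
\[
 \D(f_j)\le\ell^{-2}\big(\D(g_{j-1})+\D(g_{j+1})\big)
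 \le40\delta^2\ell^{-2}a_j+8\tau/\ell .
\]
Suppose $K+1$ peaks are congruent modulo $3$. The corresponding $f_j$ have
disjoint supports, and some nontrivial combination $f=\sum c_jf_j$ is annihilated
by the functionals of Assumption~\ref{ass:mixing}. At most two terms contribute
to any increment of $f$, so $\D(f)\le2\sum c_j^2\D(f_j)$. Hence
\[
 \sum c_j^2a_j\le m(f^2)
 \le\sum c_j^2\Big(\frac{80}{169}a_j+\frac{17\tau}{\gamma\ell}\Big)
 <\sum c_j^2a_j ,
\]
a contradiction. There are therefore at most $3K$ peaks.

If $a_i\ge a$ and $i$ is not a peak, we can move $i$ by at most two and more than
double $a_i$. After at most $\log_2(1/a)$ moves we reach a peak. Thus at most
$3K\{3+4(\log_2(1/a))_+\}$ indices $j$ have $a_{j-1}+a_j+a_{j+1}>3a$. For any
other $j$, the claim is \eqref{eq:band}.
\end{proof}

\subsection{Basic approximation results}

Our first bound shows that only the additive part $\tau$ of the error accumulates
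with time.

\begin{theorem}\label{thm:finite}
Suppose Assumptions~\ref{ass:mixing} and~\ref{ass:error} hold with
$0<\tau\le1/2$. Put $b=CK\delta\gamma^{-1/2}\log(1/\tau)$, with $C$ sufficiently
large. Then for every $n\ge1$,
\[
 \tv{mR^n-m}\le3b+12n\tau .
\]
Moreover, if $b\le1$, there is a probability measure $\nu$ with
$\tv{\nu R-\nu}\le1/n$ and
\begin{equation}\label{eq:nu}
 |\nu(A)-m(A)|\le b\,m(A)+4n\tau\qquad\text{for all }A .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $b\le1$. Let
$\nu=\frac1{n+1}\sum_{k\ge0}(\frac n{n+1})^k\,mR^k$, so that
\begin{equation}\label{eq:resolvent}
 \nu-m=n(\nu R-\nu).
\end{equation}
Let $h$ be the density of $\nu$ with respect to $m$, set equal to $+\infty$ on an
$m$-null set carrying the singular part, and let $g=h\wedge2$. Fix $s\in(0,2]$
and $A=\{g<s\}$. The signed measure $\sigma=\nu-sm$ is nonpositive on $A$ and
nonnegative on $A^c$, so
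\begin{equation}\label{eq:flux}
 (\sigma R-\sigma)(A)=\int_{A^c}R(x,A)\,\sigma(dx)-\int_AR(x,A^c)\,\sigma(dx)
 \ge\int_{\partial A}|h(x)-s|\,Q(dx,dy).
\end{equation}
On the other hand, $\sigma R-\sigma=(\nu-m)/n-s(mR-m)$. Thus \eqref{eq:level}
holds with $2\delta,2\tau$ in place of $\delta,\tau$ and with
\[
 w(s)=\tfrac1n(m-\nu)(g<s)=\tfrac1n(\nu-m)(g\ge s).
\]
The first expression shows $w\ge0$ for $s\le1$, and the second shows it for
$s>1$. For $s\notin(0,2]$ the inequality \eqref{eq:level} is trivial.

Apply Lemma~\ref{lem:levels} with $\ell=26\delta/\sqrt\gamma$ and
$a=68\tau/(\gamma\ell)\ge\tau$, once on each side of the level $1$. It gives
intervals on which the average of $w$ is at most
$12\delta^2a/\ell+2\tau\le4\tau$. So there are $s_-\in[1-b,1]$ and
$s_+\in[1,1+b]$ with $w(s_\pm)\le4\tau$. For any set $A$,
\[
 (m-\nu)(A)\le b\,m(A)+nw(s_-),\qquad (\nu-m)(A)\le b\,m(A)+nw(s_+),
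\]
which proves \eqref{eq:nu}. Finally, by \eqref{eq:resolvent},
\[
 \tv{mR^n-m}\le2\tv{\nu-m}+n\tv{\nu R-\nu}=3\tv{\nu-m}. \qedhere
\]
\end{proof}

We now turn to invariant measures. Let $\P$ be a Markov kernel with invariant
probability measure $\mu$, not necessarily reversible. Put
$\mathcal E(f)=\langle f,(I-\P)f\rangle_\mu$ and, for $K<\dim L^2(\mu)$,
\[
 \lambda_K=\sup_{\operatorname{codim}V\le K}\ \inf_{0\ne f\in V}
 \frac{\mathcal E(f)}{\mu(f^2)}\in[0,2],
\]
where $V$ ranges over closed subspaces of $L^2(\mu)$. Then $\lambda_1$ is the
spectral gap, the best constant in $\lambda_1\var_\mu(f)\le\mathcal E(f)$.

\begin{theorem}\label{thm:relative}
Suppose $\lambda_1>0$ and that the Markov kernel $\Pe$ satisfies
\begin{equation}\label{eq:relative}
 |\Pe(x,A)-\P(x,A)|\le\epsilon\,\P(x,A)\qquad\text{whenever }x\notin A .
\end{equation}
If $\mu_\epsilon\ll\mu$ is an invariant probability measure of $\Pe$, then for
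every $K\ge1$,
\[
 \tv{\mu_\epsilon-\mu}\le C\epsilon\,\frac K{\sqrt{\lambda_K}}\,
 \log\frac{e\lambda_K}{\lambda_1}.
\]
\end{theorem}

\begin{proof}
Write $b=\epsilon K\lambda_K^{-1/2}\log(e\lambda_K/\lambda_1)$. We may assume
$b\le c$, and in particular $\epsilon\le1/2$. Take $m=\mu$ and $R=\Pe$. Under
$\mu(dx)\P(x,dy)$ the flows into and out of any set are equal, so
\eqref{eq:relative} gives Assumption~\ref{ass:error} with $\delta=2\epsilon$ and
$\tau=0$. It also gives $\D\ge\mathcal E$, so Assumption~\ref{ass:mixing} holds
with $\gamma=\lambda_K/2$.

Let $h=d\mu_\epsilon/d\mu$, $g=\log h$ and $A=\{g<s\}$. The calculation
\eqref{eq:flux}, applied to $\sigma=\mu_\epsilon-e^s\mu$, gives
\[
 \int_{\partial A}|e^{g(x)-s}-1|\,Q(dx,dy)\le2\epsilon\,Q(\partial A).
\]
Since $|e^r-1|\ge(|r|\wedge1)/2$, we have \eqref{eq:level} with
$\delta=4\epsilon$ and $w=0$. For any $a>0$, the index supplied by
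Lemma~\ref{lem:levels} satisfies
\[
 \lambda_1\ell^2\,\mu(g\le j\ell)\,\mu(g\ge(j+1)\ell)
 \le\lambda_1\var_\mu(g_j)\le\D(g_j)\le12\delta^2a\le\lambda_K\ell^2a .
\]
Every interval of length $CK\ell\log(2+1/a)$ contains such an $I_j$. Hence for
all $s\in\R$ and $r\ge0$,
\[
 \mu(g\le s)\,\mu(g\ge s+r)
 \le1\wedge\Big(C\frac{\lambda_K}{\lambda_1}e^{-cr/(K\ell)}\Big)
 \le Ce^{-cr/b}.
\]
The last step uses $1\wedge t\le t^\theta$ with
$\theta=1/\log(e\lambda_K/\lambda_1)$. Letting $s\to-\infty$ with $s+r$ fixed
shows that $g$ is finite almost surely. If $s_0$ is a median of $g$, then
$\mu(|g-s_0|\ge r)\le Ce^{-cr/b}$. As $b$ is small, $\mu|e^{-s_0}h-1|\le Cb$.
Since $\mu(h)=1$, this gives $|e^{-s_0}-1|\le Cb$, and so $\mu|h-1|\le Cb$.
\end{proof}

\begin{remark}
The bound in Theorem~\ref{thm:relative} is attained, up to the constant, with
each of $K$, $\lambda_K^{-1/2}$ and $\log(\lambda_K/\lambda_1)$ arbitrarily large.
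\end{remark}

\begin{proof}
Let $K\ge2$, $0<\theta\le1$ and $\theta L\ge\log K$. Divide a path into $K$
blocks of $2L$ points, and give weight $e^{-\theta r}$ to a point at distance $r$
from the center of its block. Let $\P$ be the nearest neighbor Metropolis chain
for these weights. Let $\Pe$ be the Metropolis chain after the weight of the
$x$th point is multiplied by $(1+\epsilon)^x$. Then \eqref{eq:relative} holds,
and comparing the masses of the blocks gives
$\tv{\mu_\epsilon-\mu}\ge c(1\wedge\epsilon KL)$. Cheeger's inequality, applied
within the blocks and then to the whole path, gives $\lambda_K\ge c\theta^2$ and
$\lambda_1\ge c\theta^2K^{-2}e^{-2\theta L}$. The upper bound is therefore at
most $C\epsilon KL$. All three quantities become large if we take $K$ large,
$\theta$ small, and then $L$ large.
\end{proof}

\section{Motivating applications}

We describe two kinds of approximation considered in \cite{JM}. The first is
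covered directly by Theorem~\ref{thm:relative}. The second needs
Theorem~\ref{thm:finite} and occupies the rest of the paper.

\subsection{Approximate acceptance ratios}

Suppose a Metropolis--Hastings algorithm computes the logarithm of its acceptance
ratio with a fresh random error $e(x,y)$, caused for example by minibatching or by
a low-rank matrix approximation. If $\E\exp|e(x,y)|\le1+\epsilon$ for all $x,y$,
then the expected acceptance probability changes by a factor between
$(1+\epsilon)^{-1}$ and $1+\epsilon$, so \eqref{eq:relative} holds. If the state
space splits into $K$ regions, and the exact chain restricted to each has gap at
least $\gamma$, then $\lambda_K\ge\gamma$. The bias is then at most
$C\epsilon K\gamma^{-1/2}\log(2e/\lambda_1)$. In particular, the accuracy needed
to preserve the weights of the modes depends only logarithmically on the time it
takes to move between them.

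\subsection{Data augmentation for latent Gaussian models}

Let $x\in\R^p$ have the prior $\Normal(0,B)$, where $B^{-1}=0$ is allowed if the
posterior is proper. Let $Z_i\mid x\sim\Normal(W_ix,I_d)$ independently for
$i=1,\dots,N$, and suppose the $i$th observation depends on $x$ only through
$Z_i$. Put $M=B^{-1}+\sum_iW_i'W_i$ and $V_i=W_iM^{-1/2}$. From now on we use
$M^{1/2}x$ as the parameter and again call it $x$. The joint posterior is
proportional to
\[
 \exp\big(-\tfrac12|x|^2+\langle x,S\rangle\big)\,dx\prod_{i=1}^N\rho_i(dZ_i),
 \qquad S=\sum_{i=1}^NV_i'Z_i .
\]
Here $\rho_i(dZ)=k_i(Z)e^{-|Z|^2/2}dZ$ if the $i$th observation has likelihood
$k_i(Z_i)$. We also allow singular measures $\rho_i$, which arise when a function
of $Z_i$ is observed exactly. Define
\[
 \Lambda_i(v)=\log\int e^{\langle v,Z\rangle}\rho_i(dZ),\qquad
 \Lambda(x)=\sum_{i=1}^N\Lambda_i(V_ix).
\]
The posterior of $x$ is $\mu(dx)=e^{-F(x)}dx$, where $F(x)$ is
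$|x|^2/2-\Lambda(x)$ plus the normalizing constant.

The exact kernel $\P$ draws the $Z_i$ independently given $x$, and then draws the
new state from $\Normal(S,I)$. As the marginal chain of a two-block Gibbs
sampler, it is self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$. Given $x$,
the sum $S$ has mean $\nabla\Lambda(x)$ and covariance $\nabla^2\Lambda(x)$.
Replacing it by a Gaussian gives
\[
 \Pe(x,\cdot)=\Normal\big(\nabla\Lambda(x),\,I+\nabla^2\Lambda(x)\big),
 \qquad\epsilon=N^{-1/2}.
\]
For binomial probit regression this is the approximating kernel of \cite{JM},
with $N$ the total number of trials.

A linear function $f$ with unit gradient has $\mathcal E(f)=\E\var(f\mid S)=1$.
So $\lambda_1$ is at most the reciprocal of the largest posterior variance. Our
coordinates are stretched by a factor of order $\sqrt N$, and thus
$\lambda_1=O(1/N)$ whenever the posterior on the original scale fails to
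concentrate at a point. This can happen, for instance, when $W_i=I_2$ and only
the lengths $|Z_i|$ are observed.

\section{Application to Gibbs sampling}\label{sec:gibbs}

We impose the following conditions.

\begin{assumption}\label{ass:model}
There is a constant $C_0$ such that, for all $i$ and $v$,
\[
 \|V_i\|^2\le\frac{C_0}N,\qquad\|\nabla^2\Lambda_i(v)\|\le C_0,\qquad
 \int\exp\Big(\frac{|x|}{C_0\sqrt N}\Big)\mu(dx)\le N^{C_0}.
\]
\end{assumption}

The first condition bounds the leverages. The third says roughly that the
posterior, on the original scale, lies in a ball of radius $O(\log N)$. The
second bounds the conditional covariance of each latent variable. It holds if
$k_i$ is log-concave, as in probit and ordinal regression, or within a constant
factor of a log-concave function. In particular it holds for an \emph{arbitrary}
classifier applied to $Z_i$, such as the upper layers of a neural network, once
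the labels are subject to a fixed amount of noise. It also holds if the $\rho_i$
have supports of bounded diameter, as in phase retrieval with bounded
measurements.

Our main result is the following.

\begin{theorem}\label{thm:gibbs}
Suppose Assumption~\ref{ass:model} holds and let $0<\eta<1/4$. There is a
constant $C$, depending only on $p,d,C_0,\eta$, such that for all
$1\le n\le\exp(N^{\eta/(6p+14)})$,
\begin{equation}\label{eq:mainTV}
 \tv{\mu\Pe^n-\mu}\le CN^{-1/2+\eta}.
\end{equation}
If $(X_k)$ evolves by $\Pe$ from an initial law bounded by $C_0\mu$, and
$|\varphi|\le1$, then for the same $n$,
\begin{equation}\label{eq:mainMSE}
 \E\Big(\frac1n\sum_{k=0}^{n-1}\varphi(X_k)-\mu\varphi\Big)^2
 \le CN^{-1+2\eta}+\frac C{n\lambda_1},
\end{equation}
where $\lambda_1$ is the spectral gap of the exact kernel $\P$.
\end{theorem}

In particular, if $\mu\Pe^n$ comes within $N^{-1/2}$ of an invariant measure of
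$\Pe$ during this horizon, then that measure is within $CN^{-1/2+\eta}$ of the
posterior.

For the proof, constants $C,c$ may depend on $p,d,C_0,\eta$, and we may assume
that $N$ is large. Put
\[
 H=N^{\eta/(3p+7)},\qquad T=\lfloor\epsilon^{-1}H^{-2}\rfloor ,
\]
so that the horizon is $n\le e^{\sqrt H}$. We write $\negl$ for any quantity
bounded by $Ce^{-cH}$, and call it negligible. It remains negligible after taking
a square root or multiplying by a fixed power of $N$ or $n$. We will apply
Theorem~\ref{thm:finite} with
\begin{equation}\label{eq:choice}
 m=\mu\Pe^T,\qquad R=\Pe^T .
\end{equation}

\subsection{Short time estimates}

The bound on $\nabla^2\Lambda_i$ makes every conditional law of $Z_i$
sub-Gaussian about its mean, with a uniform constant. Its cumulants of each order
$k\ge2$ are then bounded, so
\begin{equation}\label{eq:derivs}
 \|\nabla^k\Lambda(x)\|\le C_k\,\epsilon^{k-2}\qquad(k\ge2).
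\end{equation}
Since $\nabla^2F\preceq I$, we have
$1=\int e^{-F}\ge(2\pi)^{p/2}\exp\{-F(x)+|\nabla F(x)|^2/2\}$ for every $x$.
Together with the tail condition, this gives
\begin{equation}\label{eq:bulk}
 F\ge\tfrac12|\nabla F|^2\ge0,\qquad \mu(|x|>H/\epsilon)+\mu(F\ge H)\le\negl .
\end{equation}

Write $\Prob_\mu$ and $\Prob^\epsilon_\mu$ for the laws of the exact and
approximating chains started from $\mu$. The next lemma collects consequences of
the local central limit theorem. Its proof is in the Appendix.

\begin{lemma}\label{lem:clt}
\textup{(a)} For all $x$, $\tv{\Pe(x,\cdot)-\P(x,\cdot)}\le C\epsilon H^{3/2}$.

\textup{(b)} For every event $E$ determined by $X_0,\dots,X_{2T}$,
\[
 \Prob^\epsilon_\mu(E)\le2\Prob_\mu(E)+\negl,\qquad
 \Prob_\mu(E)\le2\Prob^\epsilon_\mu(E)+\negl .
\]

\textup{(c)} For every bounded $u\in C^3$ with bounded third derivative,
\[
 |\mu(\Pe-\P)u|\le C\epsilon\,\mu(\|\nabla^3u\|)+\negl\cdot\sup\|\nabla^3u\| .
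\]
\end{lemma}

\subsection{Achieving the error condition}

Our substitute for contraction is the fact that $F$ is nonnegative. Where $F$ is
small, this forces it to be almost convex, and forces its third derivative to be
small in the directions where its second derivative is small.

\begin{lemma}\label{lem:positive}
There is $\kappa=C\epsilon\sqrt H$ such that, whenever $F(x)\le2H$, the matrix
$A=\nabla^2F(x)+\kappa I$ is positive definite and
\[
 |\nabla^3F(x)[u,v,w]|\le C\epsilon\big(|A^{1/2}u||v||w|
 +|u||A^{1/2}v||w|+|u||v||A^{1/2}w|\big).
\]
\end{lemma}

\begin{proof}
Let $f_j$ be the $j$th derivative of $F$ at $x$ in a unit direction $v$. By
\eqref{eq:derivs} and $F(x\pm rv)\ge0$,
\[
 |f_1r+f_3r^3/6|\le2H+f_2r^2/2+C\epsilon^2r^4\qquad(r>0).
\]
Taking $r^2=\sqrt H/\epsilon$ gives $f_2\ge-C\epsilon\sqrt H$. Choose $\kappa$ so
that $a:=f_2+\kappa=|A^{1/2}v|^2\ge\epsilon\sqrt H$. Using the displayed
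inequality at $r$ and $2r$ eliminates $f_1$ and gives
$|f_3|r^3\le C(H+ar^2+\epsilon^2r^4)$. With $r=\sqrt a/\epsilon$, this reads
$|f_3|\le C\epsilon|A^{1/2}v|$. The claim follows for unit vectors $u,v,w$ by
polarization, and in general by homogeneity.
\end{proof}

Let $\sigma=(I+\nabla^2\Lambda)^{1/2}$. Then $I\preceq\sigma\preceq CI$ and
$\|\nabla^j\sigma\|\le C\epsilon^j$ for $j\le3$. Given $x$, a unit vector $v$, and
vectors $\xi_1,\xi_2,\dots$, define for $z\in\R$
\begin{equation}\label{eq:flow}
 \phi_0(z)=x+zv,\qquad
 \phi_{k+1}(z)=\nabla\Lambda(\phi_k(z))+\sigma(\phi_k(z))\,\xi_{k+1}.
\end{equation}
If the $\xi_k$ are independent standard Gaussians, this is the approximating
chain started from $x+zv$. We show that over $t$ steps it depends smoothly on its
starting point, at the scale $\sqrt t$.

\begin{lemma}\label{lem:flow}
Let $1\le t\le2T$ and $k_*\le t$. If $F(\phi_k(0))\le2H$ and
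$|\xi_{k+1}|^2\le2H$ for all $k<k_*$, then
\[
 |\phi_k^{(j)}(0)|\le Ct^{-(j-1)/2}\qquad(k\le k_*,\ j=1,2,3).
\]
\end{lemma}

\begin{proof}
Let $\Psi_k=\nabla\Lambda+\sigma\xi_{k+1}$. Evaluate its derivatives, and the
matrix $A_k$ of Lemma~\ref{lem:positive}, at $\phi_k(0)$. Then
\[
 \nabla\Psi_k=B_k+O(\kappa),\qquad
 \nabla^2\Psi_k=-\nabla^3F+O(\epsilon\kappa),\qquad
 \nabla^3\Psi_k=O(\epsilon^2),
\]
where $B_k=\nabla^2\Lambda=(1+\kappa)I-A_k$. As
$0\preceq B_k\preceq(1+\kappa)I$ and $B_k$ commutes with $A_k$,
\[
 |\nabla\Psi_ku|^2\le(1+C\kappa)|u|^2-|A_k^{1/2}u|^2,\qquad
 |A_k^{1/2}\nabla\Psi_ku|\le C|A_k^{1/2}u|+C\kappa|u| .
\]
Suppose $u_{k+1}=\nabla\Psi_ku_k+s_k$, where
$|\langle s_k,w\rangle|\le\alpha_k|w|+\beta_k|A_k^{1/2}w|$ for all $w$. Expanding
the square gives
\[
 |u_{k+1}|^2\le(1+C\kappa)|u_k|^2-\tfrac12|A_k^{1/2}u_k|^2
 +C\alpha_k|u_k|+C(\alpha_k^2+\beta_k^2).
\]
Put $\|u\|_*^2=\max_{k\le k_*}|u_k|^2+\sum_{k<k_*}|A_k^{1/2}u_k|^2$. Since
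$\kappa t\le1$, Gronwall's inequality gives
\begin{equation}\label{eq:energy}
 \|u\|_*\le C\Big\{|u_0|+\sum_k\alpha_k+\Big(\sum_k\beta_k^2\Big)^{1/2}\Big\}.
\end{equation}
By Lemma~\ref{lem:positive} and the Cauchy--Schwarz inequality in $k$, a source
$s_k=\nabla^2\Psi_k[y_k,y_k']$ contributes at most
$C\epsilon\sqrt t\,\|y\|_*\|y'\|_*$ to the right side.

The sequences $u^{(j)}_k=\phi_k^{(j)}(0)$ satisfy such recursions. For $j=1$
there is no source. For $j=2,3$ they start from zero, with sources
\[
 \nabla^2\Psi_k[u^{(1)}_k,u^{(1)}_k]\qquad\text{and}\qquad
 3\nabla^2\Psi_k[u^{(1)}_k,u^{(2)}_k]+\nabla^3\Psi_k[u^{(1)}_k,u^{(1)}_k,u^{(1)}_k].
\]
So \eqref{eq:energy} gives in turn $\|u^{(1)}\|_*\le C$,
$\|u^{(2)}\|_*\le C\epsilon\sqrt t$ and $\|u^{(3)}\|_*\le C\epsilon^2t$. We
conclude using $\epsilon t\le1$.
\end{proof}

A change of measure turns Lemma~\ref{lem:flow} into a bound on three derivatives
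of a truncated version of $\Pe^tf$. Combined with Lemma~\ref{lem:clt}(c), this
gives the following estimate, proved in the Appendix.

\begin{proposition}\label{prop:decay}
For $1\le t<2T$ and measurable $f:\R^p\to[0,1]$,
\[
 |\mu\Pe^{t+1}f-\mu\Pe^tf|
 \le C\epsilon H^3t^{-3/2}\,\E^\epsilon_\mu|f(X_t)-f(X_0)|+\negl .
\]
\end{proposition}

Summing over $t$, with Lemma~\ref{lem:clt}(a) for the first step, we get
\begin{equation}\label{eq:short}
 \tv{\mu\Pe^t-\mu}\le C\epsilon H^3\qquad(t\le2T).
\end{equation}
Summing only over $t\ge T$ gives the error condition.

\begin{proposition}\label{prop:error}
The pair \eqref{eq:choice} satisfies Assumption~\ref{ass:error} with
$\delta=C\epsilon H^3T^{-1/2}$ and $\tau=\negl$.
\end{proposition}

\begin{proof}
Let $f=\1_A$ and $T\le t<2T$. Since $1-s^t\le2(1-s^T)$ on $[0,1]$, the spectral
theorem gives
\[
 \E_\mu|f(X_t)-f(X_0)|=2\langle f,(I-\P^t)f\rangle_\mu
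 \le4\langle f,(I-\P^T)f\rangle_\mu=2\E_\mu|f(X_{2T})-f(X_T)| .
\]
The measure $Q$ is the law of $(X_T,X_{2T})$ under $\Prob_\mu^\epsilon$. Applying
Lemma~\ref{lem:clt}(b) on both sides, we find
$\E^\epsilon_\mu|f(X_t)-f(X_0)|\le8Q(\partial A)+\negl$. Now sum
Proposition~\ref{prop:decay} over $T\le t<2T$.
\end{proof}

\subsection{Achieving the mixing condition}

The posterior may concentrate near a set with cusps, crossings and many
components. The next lemma, proved in the Appendix, cuts it into a small number
of pieces without bottlenecks.

\begin{lemma}\label{lem:pieces}
There are $K\le CH^{3p+1}$ disjoint open sets $D_1,\dots,D_K$, whose union has
$\mu$-measure $1-\negl$, such that for every bounded $u\in C^1(\R^p)$,
\[
 \int_{D_i}u\,d\mu=0\quad\Longrightarrow\quad
 \int_{D_i}u^2\,d\mu\le C\epsilon^{-2}\int_{D_i}|\nabla u|^2\,d\mu .
\]
\end{lemma}

\begin{proposition}\label{prop:mixing}
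The pair \eqref{eq:choice} satisfies Assumption~\ref{ass:mixing} with
$K\le CH^{3p+1}$, $\gamma=c\epsilon^2T$ and $\tau=\negl$.
\end{proposition}

\begin{proof}
Let $f$ be bounded. The laws of $S$ given $x$ form an exponential family with
natural parameter $x$. So $\P f$ is smooth, and $\nabla\P f(x)$ is the covariance
of $f(X_1)$ and $S$ given $X_0=x$. Hence
$|\nabla\P f(x)|^2\le C\,\E_x(f(X_1)-f(x))^2$, and
$\mu(|\nabla\P f|^2)\le C\mathcal E(f)$.

Put $\mathcal E_T(f)=\langle f,(I-\P^T)f\rangle_\mu$. On $[0,1]$ we have
$Ts^{2T-2}(1-s)\le1-s^T$ and $(1-s^T)^2\le1-s^T$. Therefore $u=\P^Tf$ satisfies
\[
 \mu(|\nabla u|^2)\le C\mathcal E(\P^{T-1}f)\le C\mathcal E_T(f)/T,\qquad
 \mu((f-u)^2)\le\mathcal E_T(f).
\]
If the $K$ functionals $f\mapsto\int_{D_i}\P^Tf\,d\mu$ vanish, then
Lemma~\ref{lem:pieces} gives
\[
 \mu(f^2)\le C(\epsilon^2T)^{-1}\mathcal E_T(f)+\negl\,\|f\|_\infty^2 .
\]
Finally, Lemma~\ref{lem:clt}(b) gives $m(f^2)\le2\mu(f^2)+\negl\,\|f\|_\infty^2$
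and $\mathcal E_T(f)\le\D(f)+\negl\,\|f\|_\infty^2$.
\end{proof}

\subsection{Bias and time averages}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
By Propositions~\ref{prop:error} and~\ref{prop:mixing},
Theorem~\ref{thm:finite} applies with $\tau=e^{-cH}$ and
\[
 b\le CH^{3p+1}\cdot\epsilon H^3T^{-1/2}\cdot(\epsilon^2T)^{-1/2}\cdot H
 \le C\epsilon H^{3p+7}=CN^{-1/2+\eta}\le\tfrac12 .
\]
Let $\nu$ be the measure it supplies when its parameter $n$ is
$\lceil\tau^{-1/2}\rceil$, and put $\bar\nu=T^{-1}\sum_{s<T}\nu\Pe^s$. By
\eqref{eq:nu} and \eqref{eq:short},
\begin{equation}\label{eq:nubar}
 \tv{\bar\nu\Pe-\bar\nu}\le\negl,\qquad\tv{\bar\nu-\mu}\le CN^{-1/2+\eta}.
\end{equation}
As $\tv{\mu\Pe^n-\mu}\le2\tv{\bar\nu-\mu}+n\tv{\bar\nu\Pe-\bar\nu}$, this proves
\eqref{eq:mainTV}.

For \eqref{eq:mainMSE} we may assume $\lambda_1\ge1/n$. By \eqref{eq:nu} and
Lemma~\ref{lem:clt}(b), the following hold on every measurable set:
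\begin{equation}\label{eq:compare}
 \bar\nu\le3\mu+\negl,\qquad
 \mu(dx)\P(x,dy)\le4\,\bar\nu(dx)\Pe(x,dy)+\negl .
\end{equation}
Let $\bar\varphi=\varphi-\bar\nu\varphi$ and $U=(n^{-1}+I-\Pe)^{-1}\bar\varphi$,
so that $\|U\|_\infty\le2n$. Put
\[
 J=\frac1n\bar\nu(U^2)+\frac12\int(U(y)-U(x))^2\,\bar\nu(dx)\Pe(x,dy).
\]
By \eqref{eq:nubar}, $J=\bar\nu(\bar\varphi U)+\negl$. By \eqref{eq:compare},
\[
 \bar\nu(\bar\varphi U)=\bar\nu\big(\bar\varphi\,(U-\mu U)\big)
 \le C\var_\mu(U)^{1/2}+\negl\le C(J/\lambda_1)^{1/2}+\negl .
\]
Hence $J\le C/\lambda_1$. Now write
\[
 \sum_{k=0}^{n-1}\bar\varphi(X_k)=\frac1n\sum_{k=0}^{n-1}U(X_k)+U(X_0)-U(X_n)
 +\sum_{k=1}^n\big(U(X_k)-\Pe U(X_{k-1})\big).
\]
The last sum is a martingale. If $X_0\sim\bar\nu$, the law of each $X_k$ is
within $\negl$ of $\bar\nu$, so each of the four terms has second moment at most
$2nJ+\negl$. The time average of $\bar\varphi$ thus has second moment at most
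$C/(n\lambda_1)$. Since $\mu\le4\bar\nu+\negl$, the same holds for any initial
law bounded by $C_0\mu$. It remains to note that
$|\bar\nu\varphi-\mu\varphi|\le CN^{-1/2+\eta}$.
\end{proof}

\subsection{Limits of the approximation}

A single model shows that the exponent $1/2$ is optimal and that the horizon
cannot be made infinite.

\begin{proposition}\label{prop:limits}
There is a sequence of models with $p=d=1$, satisfying
Assumption~\ref{ass:model} with a fixed $C_0$, such that as $N\to\infty$
\[
 \tv{\mu\Pe-\mu}\ge cN^{-1/2},\qquad
 \inf_{n\ge e^{CN}}\tv{\mu\Pe^n-\mu}\to1 .
\]
The invariant measure of $\Pe$ is unique and satisfies
$\tv{\mu_\epsilon-\mu}\to1$.
\end{proposition}

\begin{proof}
Take a flat prior and $W_i=1$. Let every $\rho_i$ put mass
$\exp(-z_j^2/2-c_j)$ at $z_j$, where $z=(0,L,5L)$ and $c=(0,L^2/2,L^2)$ for a
large constant $L$. Write $\psi=\Lambda_i$ and $u=x/\sqrt N$. The posterior
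density of $u$ is proportional to $(\sum_j\omega_j(u))^N$, where
$\omega_j(u)=\exp\{-(u-z_j)^2/2-c_j\}$. The approximating chain moves from $u$ to
$\Normal(\psi'(u),(1+\psi''(u))/N)$. Here $\psi'$ and $\psi''$ are the mean and
variance of the law on $\{z_j\}$ with weights proportional to $\omega_j(u)$.

Let $A_1=[-1,1]$, $A_2=[L,L+1/L]$ and $A_3=[7L/2,\infty)$. As $L\to\infty$,
$(\psi',\psi'')=(0,0)+o(1)$ uniformly on $A_1$, and
$(\psi',\psi'')=(5L,0)+o(1)$ uniformly on $A_3$. On $A_2$ we have
$\omega_2/\omega_1\in[1,e]$ and $\omega_3/\omega_1=o(1)$, so $\psi''\ge L^2/6$.
Fix $L$ large. For large $N$, Gaussian tail bounds give
\[
 \inf_{A_1}\Pe(\cdot,A_2)\ge e^{-0.6NL^2},\qquad
 \inf_{A_2}\Pe(\cdot,A_3)\ge e^{-40N},\qquad
 \sup_{A_3}\Pe(\cdot,A_3^c)\le e^{-NL^2}.
\]
Since $\psi'$ and $\psi''$ are bounded, $\Pe$ satisfies Doeblin's condition with
constant $e^{-C'N}$. So it has a unique invariant measure $\mu_\epsilon$, and
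$\tv{\mu\Pe^n-\mu_\epsilon}\to0$ uniformly in $n\ge e^{2C'N}$. Equating the
stationary flows into and out of $A_3$ over two steps gives
\[
 \mu_\epsilon(A_1)\,e^{-0.6NL^2-40N}\le2e^{-NL^2},
\]
so $\mu_\epsilon(A_1)\to0$. But $\sum_j\omega_j$ exceeds one at $u=0$ and is at
most $e^{-1/2}+o(1)$ off $A_1$, so $\mu(A_1)\to1$.

For the one-step bound, note that $u^2/2-\psi(u)$ is strongly convex on $A_1$. So
the posterior has a unique, nondegenerate global mode $u_*$. The three-point law
at $u_*$ has almost all its mass at its left endpoint, so $\psi'''(u_*)>0$. Let
$x_*=\sqrt Nu_*$ and $f(x)=e^{i(x-x_*)}$. Expanding the characteristic function
of $S$ gives
\[
 (\P-\Pe)f(x)=e^{i(\Lambda'(x)-x_*)-(1+\Lambda''(x))/2}
 \Big(-\frac{i\epsilon}6\psi'''(\epsilon x)+O(\epsilon^2)\Big).
\]
By Laplace's method and $\Lambda'(x_*)=x_*$, the variable $\Lambda'(x)-x_*$
converges in law under $\mu$ to a centered Gaussian. So
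$\epsilon^{-1}\mu(\P-\Pe)f$ has a nonzero limit.
\end{proof}

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:clt}}

Let $\zeta_1,\dots,\zeta_N$ be independent centered vectors with
$\E e^{\langle v,\zeta_i\rangle}\le e^{C\epsilon^2|v|^2}$ for all $v$, and let
$\xi$ be an independent standard Gaussian. Let $\Xi=\xi+\sum_i\zeta_i$ have
covariance $\Sigma$, so that $I\preceq\Sigma\preceq CI$. We claim that on
$|y|\le2\sqrt H$ the density of $\Xi$ is $1+O(\epsilon H^{3/2})$ times the
$\Normal(0,\Sigma)$ density.

For complex $z$ with $|z|\le C\sqrt H$, Taylor expansion of each factor gives
$\E e^{z'\Xi}=\exp\{z'\Sigma z/2+O(\epsilon|z|^3)\}$. Put $s=\Sigma^{-1}y$.
Fourier inversion for the tilted law shows that the density at $y$ is
\[
 (2\pi)^{-p}\int\E e^{(s+i\omega)'(\Xi-y)}\,d\omega .
\]
For $|\omega|\le\sqrt H$ the integrand is
$e^{-y'\Sigma^{-1}y/2-\omega'\Sigma\omega/2}(1+O(\epsilon H^{3/2}))$. For all
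$\omega$, the factor coming from $\xi$ bounds its modulus by
$2e^{-y'\Sigma^{-1}y/2-|\omega|^2/2}$. The claim follows.

An exact step from $x$ is $\nabla\Lambda(x)+\Xi$, with
$\zeta_i=V_i'(Z_i-\E[Z_i\mid x])$. So the two transition densities have ratio
$1+O(\epsilon H^{3/2})$ on $|y-\nabla\Lambda(x)|^2<H$, and both give negligible
mass to the complement. This proves (a). It also proves (b), because
$T\epsilon H^{3/2}\to0$.

For (c), replace the $\zeta_i$ one at a time by centered Gaussians
$\tilde\zeta_i$ with the same covariances. Let $\Xi_i$ be $\nabla\Lambda(x)+\xi$
plus all the summands except the $i$th, at the $i$th stage. The Taylor terms of
order at most two cancel, so
\[
 |(\Pe-\P)u(x)|\le\sum_{i=1}^N\ \sum_{\zeta\in\{\zeta_i,\tilde\zeta_i\}}
 \int_0^1\E\big[|\zeta|^3\,\|\nabla^3u(\Xi_i+r\zeta)\|\big]\,dr .
\]
Outside an event of negligible probability, $|\zeta|\le\epsilon\sqrt H$ and
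$|\Xi_i+r\zeta-\nabla\Lambda(x)|\le\sqrt H$. Given such a $\zeta$, the density of
$\Xi_i+r\zeta$ on this ball is at most twice that of $\P(x,\cdot)$. Indeed, the
claim applies to both, and the two approximating Gaussians differ by
$O(\epsilon\sqrt H)$ in mean and $O(\epsilon^2)$ in covariance. Since
$\E|\zeta|^3\le C\epsilon^3$,
\[
 |(\Pe-\P)u(x)|\le C\epsilon\,\P(\|\nabla^3u\|)(x)+\negl\cdot\sup\|\nabla^3u\| .
\]
Integrate against $\mu$ and use $\mu\P=\mu$. \qed

\subsection{Proof of Proposition~\ref{prop:decay}}

We must bound $\mu(\Pe-\P)\Pe^tf$. Let $\chi:\R\to[0,1]$ be smooth, equal to one
on $(-\infty,1]$ and to zero on $[2,\infty)$. Put
\[
 \Theta(x_0,\dots,x_t)=\prod_{k=0}^t\chi\Big(\frac{F(x_k)}H\Big)
 \prod_{k=1}^t\chi\Big(\frac{|x_k-\nabla\Lambda(x_{k-1})|^2}H\Big),
 \qquad u(x)=\E^\epsilon_x[\Theta(X)f(X_t)] .
\]
The function $u$ is smooth. Let $\mathcal G$ be the event that all the arguments
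of $\chi$ are less than one, and let $\beta(x)=\Prob_x^\epsilon(\mathcal G^c)$.
Then $|\Pe^tf-u|\le\beta$. By \eqref{eq:bulk} and Lemma~\ref{lem:clt}(b), both
$\mu\beta$ and $\mu\Pe\beta$ are negligible. In view of Lemma~\ref{lem:clt}(c),
it suffices to prove that for every $x$,
\begin{equation}\label{eq:third}
 \|\nabla^3u(x)\|\le CH^3t^{-3/2}\,\E_x^\epsilon|f(X_t)-f(x)|
 +N^C\beta(x)^{1/2}+\negl .
\end{equation}
By polarization we need only consider the third derivative in a unit direction
$v$.

\emph{Change of measure.} Take independent standard Gaussians in
\eqref{eq:flow}, and write $X_k=\phi_k(0)$. With $a_k=1-k/t$, put
\[
 X_k^z=\phi_k(a_kz),\qquad Y_k^z=\phi_k(a_{k+1}z).
\]
Then $X_0^z=x+zv$ and $X_t^z=X_t$. Given $\xi_1,\dots,\xi_k$, the point
$X_{k+1}^z$ has density $p_\epsilon(Y_k^z,\cdot)$, where $p_\epsilon$ is the
transition density of $\Pe$. Define
\[
 G_k(z)=\log\frac{p_\epsilon(X_k^z,X_{k+1}^z)}{p_\epsilon(Y_k^z,X_{k+1}^z)},
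 \qquad\mathcal L(z)=\exp\sum_{k=0}^{t-1}G_k(z).
\]
After weighting by $\mathcal L(z)$, the path $X^z$ is the approximating chain
started from $x+zv$. Thus
\begin{equation}\label{eq:girsanov}
 u(x+zv)=\E[\mathcal L(z)\,\Theta(X^z)\,f(X_t)] .
\end{equation}
For $|z|\le1$, the condition $\Theta(X^z)\neq0$ confines $X^z$ to a bounded set,
and then successively confines $\xi_1,\dots,\xi_t$. So we may differentiate under
the expectation.

\emph{One factor of the weight.} We have
$G_k(z)=G(Y_k^z,X_k^z-Y_k^z,\xi_{k+1})$, where
\[
 G(y,\Delta,\xi)=\frac{|\xi|^2}2
 -\frac12\Big|\sigma(y+\Delta)^{-1}\Big(\sigma(y)\xi
 -\int_0^1\nabla^2\Lambda(y+r\Delta)\Delta\,dr\Big)\Big|^2
 +\log\frac{\det\sigma(y)}{\det\sigma(y+\Delta)} .
\]
This vanishes identically when $\Delta=0$. At $\Delta=0$, its derivatives in
$(y,\Delta)$ of order at most three are $O(1+|\xi|^2)$. By \eqref{eq:derivs},
those involving $y$ are $O(\epsilon(1+|\xi|^2))$.

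Let $\varrho$ be the first $k$ with $F(X_k)>2H$, or with $k\ge1$ and
$|X_k-\nabla\Lambda(X_{k-1})|^2>2H$. Since $\sigma\succeq I$,
Lemma~\ref{lem:flow} applies for $k<\varrho\wedge t$. For $j=1,2,3$, it shows that
at $z=0$ the $j$th derivative of $Y_k^z$ is $O(t^{-(j-1)/2})$, while that of
$X_k^z-Y_k^z$ is
\[
 (a_k^j-a_{k+1}^j)\,\phi_k^{(j)}(0)=O(t^{-(j+1)/2}).
\]
Every nonzero term in the chain rule contains a factor of the second kind. Using
$\epsilon\le1/t$ for the terms that also contain a factor of the first kind, we
obtain
\begin{equation}\label{eq:Gk}
 |G_k^{(j)}(0)|\le Ct^{-(j+1)/2}(1+|\xi_{k+1}|^2)\qquad(j=1,2,3).
\end{equation}
Given $\xi_1,\dots,\xi_k$, the variable $e^{G_k(z)}$ is a ratio of Gaussian
densities with mean one for every $z$. Its derivatives in $z$ therefore have
conditional mean zero. Combined with \eqref{eq:Gk}, this shows that the
conditional means of $G_k'(0)$, $G_k''(0)$ and $G_k'''(0)$ are $0$, $O(t^{-2})$
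and $O(t^{-5/2})$.

\emph{The whole weight.} Let $S_j=\sum_{k<\varrho\wedge t}G_k^{(j)}(0)$. Then
$t^{j/2}S_j$ is the sum of a bounded drift and a martingale with at most $t$
increments, each bounded by $Ct^{-1/2}(1+|\xi_{k+1}|^2)$. For small $c$, each
increment has conditional moment generating function at most $e^{C/t}$ at
$\pm c$. Hence $\E\exp(ct^{j/2}|S_j|)\le C$. It follows that
\[
 W=\frac{d^3}{dz^3}\Big|_{z=0}\prod_{k<\varrho\wedge t}e^{G_k(z)}
 =S_3+3S_1S_2+S_1^3
\]
satisfies
\begin{equation}\label{eq:W}
 \E W^2\le C,\qquad\E\big[|W|\,;\,|W|>5H^3t^{-3/2}\big]\le\negl .
\end{equation}
Also $\E W=0$, since in each term of the Leibniz expansion the factor with the
largest index $k$ has conditional mean zero.

Let $\widetilde W$ be the third derivative of $\mathcal L(z)\Theta(X^z)$ at
$z=0$. On $\mathcal G$ we have $\widetilde W=W$. On $\{\varrho\le t\}$ we have
$\widetilde W=0$. On $\{\varrho>t\}$ we have $|\widetilde W|\le N^C$, by
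\eqref{eq:derivs}, \eqref{eq:bulk}, \eqref{eq:Gk} and Lemma~\ref{lem:flow}. So
\eqref{eq:girsanov} and $\E W=0$ give
\[
 \nabla^3u(x)[v,v,v]=\E\big[W\,(f(X_t)-f(x))\big]
 +\E\big[(\widetilde W-W)f(X_t)\,;\,\mathcal G^c\big].
\]
Now \eqref{eq:third} follows from \eqref{eq:W} and the Cauchy--Schwarz
inequality. \qed

\subsection{Proof of Lemma~\ref{lem:pieces}}

A semialgebraic family is the collection of fibers $A_q\subset\R^p$ of one
semialgebraic subset of $\R^p\times\R^l$, indexed by $q\in\R^l$. We use Kurdyka's
decomposition into $L$-regular cells \cite{Kur}, in the version with parameters of
Kurdyka and Parusi\'nski \cite[Section~1]{KP}. For a family of bounded sets it
gives the following. There are finitely many semialgebraic families $(A_q^i)$
whose fibers partition each $A_q$, and one orthonormal coordinate system for each
$i$, in which every $A^i_q$ either has dimension less than $p$ or has the form
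\begin{equation}\label{eq:cell}
 \{(y,s):y\in A',\ a(y)<s<b(y)\}.
\end{equation}
Here $A'\subset\R^{p-1}$ is open, and $a<b$ are $C^1$ functions whose gradients
are bounded by a constant depending only on $p$. The data $A',a,b$ depend
semialgebraically on $q$.

We first prove a claim. \emph{Each member of a semialgebraic family in the unit
ball contains at most $CH^p$ disjoint open sets which cover it up to volume
$CH^pe^{-H}$, and whose uniform laws satisfy $\var(u)\le C\,\E|\nabla u|^2$ for
bounded $C^1$ functions $u$. The constant depends only on the family.}

For $p=1$ each member is a union of boundedly many points and intervals, and the
claim is clear. For $p>1$ it suffices to treat a cell \eqref{eq:cell}. Discard
the part over $\{b-a<e^{-H}\}$. Divide the rest of $A'$ into $O(H)$ sets on which
$w\le b-a<2w$ for some $w$. These sets belong to one semialgebraic family, with
$w$ as an extra parameter, so the induction hypothesis applies to them. Let $D'$
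be one of the resulting open sets. The map
\[
 (y,r)\mapsto\big(y,\ a(y)+r\{b(y)-a(y)\}\big)
\]
is a $C^1$ diffeomorphism from $D'\times(0,1)$ onto the part of the cell over
$D'$. Its derivative is bounded by $C$ and its Jacobian lies in $[w,2w]$. The
Poincar\'e inequality tensorizes to $D'\times(0,1)$. It passes to the image
measure by the bound on the derivative, and then to the uniform law, since the
two densities differ by a factor of at most two. This proves the claim.

Now cover the ball $|x|\le H/\epsilon$ by $CH^{2p}$ disjoint cubes of diameter
$1/(\epsilon H)$. Fix an integer $k\ge2$ with $k\eta\ge3p+7$, so that $H^k\ge N$.
By \eqref{eq:derivs}, on each cube $F$ differs from its Taylor polynomial $q$ of
degree $k$ by at most
\[
 C\epsilon^{k-1}(\epsilon H)^{-k-1}=CNH^{-k-1}\le1 .
\]
Consider the sets $\{j\le q<j+1\}$ in each cube, for integers $-1\le j\le H+1$.
They cover the part of the cube where $F<H$. After translating and rescaling the
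cube into the unit ball, they all belong to one semialgebraic family, whose
parameters are the coefficients of $q-j$. This family depends only on $p$ and
$k$.

Apply the claim to each of these sets. We get at most $CH^{3p+1}$ open sets in
all. On each one $F$ varies by at most $3$, so scaling back gives the Poincar\'e
inequality for $\mu$ with constant $C\epsilon^{-2}$. The uncovered set has
negligible $\mu$-measure, by \eqref{eq:bulk} and $e^{-F}\le1$. \qed

\end{document}
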